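# The Price of a Shared Gram Matrix in Multi-Antenna Dual-Blind Deconvolution

Claude

*Autonomous unpublished manuscript*

## Abstract

Dual-blind deconvolution (DBD) separates overlaid radar and communications signals by minimizing a sum of multivariate atomic norms (SoMAN). The semidefinite program (SDP) used for this purpose bounds both dual polynomials with one Gram matrix, and has been regarded as equivalent to SoMAN. We ask what this sharing costs, and find that it removes the gain from transmitting many pulses. Consider $M$ subcarriers, $P$ pulses, $N_R$ antennas and $J$-dimensional waveform subspaces. For almost every scene with more than $N_R\lceil M/J\rceil+1$ targets and paths, the SDP has no dual certificate, for any $P$ and any relaxation degree. This limit is attained up to logarithmic factors. When the communications transmitter is silent and $P$ is large, it is attained to within one target per antenna. With two Gram matrices of the same size, the limit is $P$ times larger, up to logarithmic factors. We also show that the localization rule fails for all data once there are more than $2MN_R$ generic targets. Finally, scatterers common to both channels can reduce the optimal value by a factor approaching $\sqrt2$, which is the worst possible.

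## 1. Introduction

A passive receiver in a shared band hears the sum of a radar signal and a communications signal, and may know neither the waveforms nor the channels. Vargas et al. [2,3] named the resulting inverse problem dual-blind deconvolution and proposed SoMAN minimization for it. Jacome et al. [1,4] extended the method to arrays, where each scatterer has a delay, a Doppler shift and a direction of arrival (DoA).

The computation takes place on the dual side, where a radar polynomial and a communications polynomial must both be bounded by one. The bounded real lemma [5] certifies such a bound with a Gram matrix. The SDPs of [1,2,4] use the *same* Gram matrix for both polynomials, although the lemma does not provide a common one. In this paper, we ask how many targets the resulting program can certify. We know of no earlier treatment of this question.

Existing guarantees for blind super-resolution and demixing concern the atomic norms themselves [1,3,7–10]. Studies of multivariate relaxations concern the degree needed to certify a given bound [6,11,12]. The loss found here persists at every degree. Our main contributions are:

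**1) Phase locking.** A shared Gram matrix forces the communications polynomial of a certificate to take the same value, up to a prescribed phase, at all radar targets. Each further target then imposes $PJ$ equations in addition to its own $J$.

**2) Matching limits.** Up to logarithmic factors, one Gram matrix certifies $MN_R/J$ targets and two certify $MPN_R/J$. For a silent communications transmitter and large $P$, we determine the first limit with its leading constant.

**3) Practical issues.** We prove a localization obstruction that does not depend on the data, so it also covers the program of [1] for noise and gain/phase errors. We also bound the size of the optimality gap.

Our positive results use kernel interpolation in the manner of [13,14,8]. To turn an interpolant into a Gram matrix, we perturb a projector, as Cosse [15] proposed in one variable, and invert a Fejér kernel, as in [16,17].

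Section 2 gives the model and Section 3 the main theorem. Section 4 treats noise and common scatterers. The main theorem is proved in Section 5. Section 6 gives examples and Section 7 concludes.

We write $e(x)=e^{\mathrm j2\pi x}$ and $\mathbb T=\mathbb R/\mathbb Z$. The norm $\|\cdot\|$ is Euclidean or spectral, and $\|\mathbf f\|_\infty=\sup\|\mathbf f(\cdot)\|$. Polynomials are trigonometric unless stated otherwise. The letters $c,C$ denote positive numerical constants that may change from line to line.

## 2. System Model

### 2.1 Overlaid receiver

Put $(N_1,N_2,N_3)=(M,P,N_R)$. Samples are indexed by $\mathbf k=(n,p,m)\in\Omega$, where the $i$-th side of the box $\Omega$ consists of $N_i$ consecutive integers in $[-N_i/2,N_i/2]$. Centering the indices only changes the phases of the amplitudes.

There are $L\ge1$ targets $\mathcal R=\{\mathbf r_\ell\}$ and $Q\ge0$ paths $\mathcal C=\{\mathbf c_q\}$ in $\mathbb T^3$, with Dopplers $\nu_\ell$ and $\nu'_q$. For $\mathbf r=(\tau,\nu,\beta)$, write $\bar{\mathbf r}=(\tau,\beta)$. The model of [1] is $\mathbf y=\mathbf y_r+\mathbf y_c$, with

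$$
[\mathbf y_r]_{\mathbf k}=\mathbf t_n^H\mathbf u\sum_{\ell}\alpha_\ell\, e(-\mathbf k\cdot\mathbf r_\ell),\qquad
[\mathbf y_c]_{\mathbf k}=\mathbf d_{n,p}^H\mathbf v_p\sum_{q}\gamma_q\, e(-\mathbf k\cdot\mathbf c_q).
$$

Here $\mathbf t_n^H$ and $\mathbf d_{n,p}^H$ are the rows of known $M\times J$ matrices $\mathbf T$ and $\mathbf D_p$, with $J\le M$. The unknown vectors $\mathbf u\in\mathbb C^J$ and $\mathbf v=(\mathbf v_p)_p\in\mathbb C^{PJ}$ have unit norm. The amplitudes are nonzero, with phases $\sigma_\ell=\alpha_\ell/|\alpha_\ell|$ and $\rho_q=\gamma_q/|\gamma_q|$.

### 2.2 Scenes and subspaces

A *scene* consists of the positions and phases, and "almost every" refers to Lebesgue measure.

Distances are measured by $|\mathbf r|=\max_iN_i\operatorname{dist}([\mathbf r]_i,\mathbb Z)$, and likewise in the $(\tau,\beta)$ plane. Points are *$\Delta$-separated* if their mutual distances are at least $\Delta$. A *DoA cell* is an interval of length $1/N_R$. A *Doppler–DoA cell* is a $1/P\times1/N_R$ rectangle.

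We say that $\mathbf D$ has *full spark* if any $J$ rows of each $\mathbf D_p$ are independent.

In the *random model*, all $\mathbf t_n$ and $\mathbf d_{n,p}$ are independent copies of a vector $\mathbf t$ such that $-\mathbf t$ has the law of $\mathbf t$, $\mathbb E\,\mathbf t\mathbf t^H=\mathbf I$, and $|[\mathbf t]_i|^2\le\mu$. The vectors $\mathbf u,\mathbf v$ and the phases are uniformly distributed, independent of each other and of the subspaces. For example, independent entries uniform on the unit circle give $\mu=1$ and, almost surely, full spark.

## 3. Recovery with One and Two Gram Matrices

### 3.1 SDP formulation

For a dual variable $\mathbf q\in\mathbb C^\Omega$, define

$$
\mathbf H_p(\bar{\mathbf r})=\sum_{n,m}[\mathbf q]_{\mathbf k}\,\mathbf t_n\,e(n\tau+m\beta),\qquad
\mathbf F_p(\bar{\mathbf r})=\sum_{n,m}[\mathbf q]_{\mathbf k}\,\mathbf d_{n,p}\,e(n\tau+m\beta),
$$

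and $\mathbf F=(\mathbf F_p)_p$. The dual polynomials of [1] are

$$
\mathbf f_r(\mathbf r)=\sum_pe(p\nu)\mathbf H_p(\bar{\mathbf r})\in\mathbb C^J,\qquad
\mathbf f_c(\mathbf r)=\big(e(p\nu)\mathbf F_p(\bar{\mathbf r})\big)_p\in\mathbb C^{PJ}.
$$

The dual of SoMAN maximizes

$$
\operatorname{Re}\mathbf y^H\mathbf q=\operatorname{Re}\sum_\ell\alpha_\ell^*\mathbf u^H\mathbf f_r(\mathbf r_\ell)+\operatorname{Re}\sum_q\gamma_q^*\mathbf v^H\mathbf f_c(\mathbf c_q)\tag{1}
$$

subject to $\|\mathbf f_r\|_\infty\le1$ and $\|\mathbf f_c\|_\infty\le1$.

Let $\mathbf w(\mathbf r)=(e(\mathbf k\cdot\mathbf r))_{\mathbf k\in\Omega'}$. The box $\Omega'\supseteq\Omega$ fixes the relaxation degree, and we call $\Omega'=\Omega$ *native*. Write $\mathbf f_r=\widehat{\mathbf Q}_r\mathbf w$ and $\mathbf f_c=\widehat{\mathbf Q}_c\mathbf w$. After taking Schur complements, the SDP of [1] maximizes (1) subject to

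$$
\mathbf Q\succeq\widehat{\mathbf Q}_r^H\widehat{\mathbf Q}_r,\qquad
\mathbf Q\succeq\widehat{\mathbf Q}_c^H\widehat{\mathbf Q}_c,\qquad
\mathbf w^H\mathbf Q\mathbf w\equiv1.\tag{S1}
$$

We compare it with the program whose constraints are

$$
\mathbf Q_r\succeq\widehat{\mathbf Q}_r^H\widehat{\mathbf Q}_r,\qquad
\mathbf Q_c\succeq\widehat{\mathbf Q}_c^H\widehat{\mathbf Q}_c,\qquad
\mathbf w^H\mathbf Q_r\mathbf w\equiv\mathbf w^H\mathbf Q_c\mathbf w\equiv1.\tag{S2}
$$

The optimal values satisfy

$$
V_1\le V_2\le V_{\rm SoMAN}\le A:=\sum_\ell|\alpha_\ell|+\sum_q|\gamma_q|.
$$

A program is *tight* if its value is $A$. By (1), this holds precisely when it has a feasible point with

$$
\mathbf f_r(\mathbf r_\ell)=\sigma_\ell\mathbf u,\qquad \mathbf f_c(\mathbf c_q)=\rho_q\mathbf v\qquad\text{for all }\ell,q.\tag{2}
$$

It is *exact* if some such point also has $\|\mathbf f_r\|<1$ off $\mathcal R$, and $\|\mathbf f_c\|<1$ off the Doppler lines through $\mathcal C$. The lines cannot be avoided, because $\|\mathbf f_c\|=\|\mathbf F\|$ does not depend on $\nu$.

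### 3.2 Phase locking

**Lemma 1.** *For every feasible point of (S1), there are a unit-vector-valued function $\mathbf z$ and matrices $\mathbf C_r,\mathbf C_c$ of norm at most one such that $\mathbf f_r=\mathbf C_r\mathbf z$ and $\mathbf f_c=\mathbf C_c\mathbf z$. Wherever $\|\mathbf f_r(\mathbf r)\|=1$,*

$$
\mathbf f_c(\mathbf r)=\mathbf C_c\mathbf C_r^H\,\mathbf f_r(\mathbf r).\tag{3}
$$

*In particular, under (2), the vector $\sigma_\ell^*\mathbf f_c(\mathbf r_\ell)$ does not depend on $\ell$.*

*Proof.* Take $\mathbf z=\mathbf Q^{1/2}\mathbf w$ and $\mathbf C_r=\widehat{\mathbf Q}_r(\mathbf Q^{1/2})^\dagger$. The first constraint gives $\|\mathbf C_r\|\le1$ and $\widehat{\mathbf Q}_r=\mathbf C_r\mathbf Q^{1/2}$, which is Douglas's factorization [18]. Define $\mathbf C_c$ likewise. If $\|\mathbf C_r\mathbf z\|=1$, then $\mathbf z$ lies in the kernel of $\mathbf I-\mathbf C_r^H\mathbf C_r\succeq0$. Hence $\mathbf z=\mathbf C_r^H\mathbf f_r$, which gives (3). ∎

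### 3.3 Performance analysis

Put $h=\lceil M/J\rceil$ and $\Lambda=\log(MPN_R/\delta)$, where $0<\delta<1$.

**Theorem 2.** *There are numerical constants $C_0$ and $\Delta$ with the following properties. In (b)–(d), assume the random model and $P,N_R\ge C_0$.*

*(a) Suppose that $\mathbf D$ has full spark and*
$$L+\max(Q,1)\ge hN_R+2 .$$
*Then, for almost every scene, (S1) is not tight at any degree. This holds for all $P$, $\mathbf T$, $\mathbf u$, $\mathbf v$ and amplitude moduli.*

*(b) Suppose that the $L+Q$ points $\bar{\mathbf r}_\ell,\bar{\mathbf c}_q$ are $\Delta$-separated, with at most $s$ in any DoA cell. If $M\ge C_0\mu Js\Lambda^3$, then native (S1) is exact with probability at least $1-\delta$.*

*(c) Suppose that $Q=0$, that $\mathbf D$ has full spark almost surely, and that $M\ge C_0\mu J\log(2M/\delta)$. If*
$$L\le(h-1)N_R,$$
*then for almost every $\mathcal R$, $\ \liminf_{P\to\infty}\mathbb P\{\text{native (S1) is exact}\}\ge1-\delta$.*

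*(d) Suppose that $\{\mathbf r_\ell\}$ is $\Delta$-separated, with at most $s$ points in any Doppler–DoA cell. Suppose also that $\{\bar{\mathbf c}_q\}$ is $\Delta$-separated, with at most $s$ points in any DoA cell. If $M\ge C_0\mu Js\Lambda^3$, then native (S2) is exact with probability at least $1-\delta$.*

*Proof.* See Section 5. ∎

When $M\ge C_0\mu J\Lambda^3$, slightly perturbed lattices with the largest allowed $s$ give open sets of positions that satisfy (b) or (d). The resulting limits are as follows. The last entry is proved in Section 5.1, for $\mathbf T$ of full spark.

| Program | Certifiable number of scatterers | Almost never tight when |
|---|---|---|
| (S1) | $L+Q\asymp MN_R/(\mu J\Lambda^3)$ | $L+Q>hN_R+1$ |
| (S2), SoMAN | $L\asymp MPN_R/(\mu J\Lambda^3)$ | $L>hPN_R$ |

Thus, once $P\ge C\mu\Lambda^3$, there is an open set of positions on which SoMAN is exact with high probability and (S1) is almost never tight. The two programs are not equivalent.

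## 4. Noise and Common Scatterers

### 4.1 Localization with arbitrary data

The method of [1] locates targets where $\|\mathbf f_r\|=1$. One might hope that this rule survives the loss of tightness. The next result rules this out slightly further on, again independently of $P$.

**Theorem 3.** *Let $\mathbf D$ have full spark and let $L>2MN_R$. For almost every $\mathcal R$, every feasible point of (S1), at any degree, with $\|\mathbf f_r\|=1$ on $\mathcal R$ has $\|\mathbf f_r\|\equiv1$.*

*Proof.* For almost every $\mathcal R$, all square submatrices of $[e(\mathbf k\cdot\mathbf r_\ell)]_{\ell,\,\mathbf k\in\Omega}$ are invertible, since their determinants are nonzero polynomials in the positions. Fix such an $\mathcal R$ and a feasible point as in the statement. By (3), the matrix $[\mathbf f_c(\mathbf r_\ell)]_\ell$ has rank at most $J$.

Let $a_p$ count the subcarriers $n$ for which $[\mathbf q]_{(n,p,\cdot)}\ne\mathbf 0$. By full spark, the entries of $e(p\nu)\mathbf F_p$ span a polynomial space of dimension $\min(a_p,J)$. These spaces are independent for different $p$.

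Suppose that $\sum_p\min(a_p,J)>J$, and choose a minimal set of pulses with this property. If one of them has $a_p\ge J$, the set has two elements. Otherwise the $a_p$ in the set sum to less than $2J$. In both cases the set involves at most $2MN_R$ frequencies. Its polynomial space has dimension greater than $J$, so it contains a nonzero polynomial vanishing on $\mathcal R$. This contradicts the choice of $\mathcal R$.

Hence $\sum_p\min(a_p,J)\le J$. Either one pulse is active or $\sum_pa_p\le J$, so $\mathbf q$ has at most $MN_R$ nonzero entries.

Now consider all pairs $(\mathbf q,\mathcal R)$ with $\mathbf q$ this sparse, $\|\mathbf f_r\|\not\equiv1$, and $\|\mathbf f_r\|=1$ on $\mathcal R$. For fixed $\mathbf q$, each target lies in a set of dimension at most two. The pairs therefore form a semialgebraic set of dimension at most $2MN_R+2L<3L$. Its projection to $(\mathbb T^3)^L$ has measure zero. ∎

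The program of [1] for noise and gain/phase errors also has a single Gram matrix, with $\mathbf w^H\mathbf Q\mathbf w$ constant. Its two matrix inequalities become those of (S1) after rescaling $\mathbf q$, $\mathbf Q$ and $\mathbf D$. Theorem 3 therefore applies to the points where its radar polynomial reaches its upper bound, for all positive regularization parameters.

### 4.2 Size of the gap

In this subsection all amplitudes have unit modulus, so $A=L+Q$.

**Theorem 4.** *The following hold at every degree.*

*(a) Always $V_1\ge V_2/\sqrt2$. If $\mathbf r_\ell=\mathbf c_\ell$ for $\ell\le S$, and $\theta=S^{-1}\big|\sum_{\ell\le S}\sigma_\ell\rho_\ell^*\big|$, then*
$$V_1\le A-2S+S\sqrt{2(1+\theta)}.$$

*(b) Fix subspaces with $\|\mathbf d_{n,p}\|^2=J$ and $\|\mathbf D_p\|^2\le2M$, and fix the target Dopplers. Let all $\bar{\mathbf r}_\ell$ and $\sigma_\ell$ be independent and uniform. If $L$ is even and $L\ge64\Lambda MN_R/J$, then with probability at least $1-\delta$,*
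$$V_1\le L+\frac{2\|\mathbf y_c\|^2}{JL}.$$

*Proof.* (a) A feasible point of (S2) gives the feasible point $(\mathbf q/\sqrt2,(\mathbf Q_r+\mathbf Q_c)/2)$ of (S1).

For the upper bound, let $\mathbf Z=[\mathbf z(\mathbf r_1),\dots,\mathbf z(\mathbf r_S)]$, and let $\boldsymbol\sigma,\boldsymbol\rho$ list the first $S$ phases. By Lemma 1, the common scatterers contribute to (1) at most

$$
\|\mathbf Z\boldsymbol\sigma^*\|+\|\mathbf Z\boldsymbol\rho^*\|
\le\sqrt2\,\|\mathbf Z\|_F\,\big\|[\boldsymbol\sigma^*,\boldsymbol\rho^*]\big\|=S\sqrt{2(1+\theta)}.
$$

Every other term is at most one.

(b) Pair the targets. For a pair $(\ell,\ell')$, put $\mathbf z_1=\sigma_\ell^*\mathbf z(\mathbf r_\ell)$ and $\mathbf z_2=\sigma_{\ell'}^*\mathbf z(\mathbf r_{\ell'})$. Define the matrix $\mathbf B$ by $\mathbf B\mathbf q=\sigma_\ell^*\mathbf f_c(\mathbf r_\ell)-\sigma_{\ell'}^*\mathbf f_c(\mathbf r_{\ell'})$. The pair contributes at most

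$$
\|\mathbf z_1+\mathbf z_2\|=\sqrt{4-\|\mathbf z_1-\mathbf z_2\|^2}\le2-\tfrac14\|\mathbf B\mathbf q\|^2 .
$$

The $L/2$ matrices $\mathbf B^H\mathbf B$ are independent, with mean $2J\mathbf I$ and norm at most $8MN_R$. By the matrix Chernoff bound [19], their sum dominates $(JL/2)\mathbf I$ except with probability $MPN_R\exp(-JL/(64MN_R))\le\delta$. On this event, (1) is at most $L-JL\|\mathbf q\|^2/8+\|\mathbf y_c\|\|\mathbf q\|$. Maximize over $\|\mathbf q\|$. ∎

By (a), two common scatterers with generic phases destroy tightness at every sample size. Theorem 2(d) allows common scatterers. Under its hypotheses with $L=Q=S\to\infty$, we have $\mathbb E\theta^2=1/S$, so $V_1/V_2$ approaches $1/\sqrt2$ with high probability.

In (b) with $Q=1$, we have $\|\mathbf y_c\|^2\le2MN_R$. Hence $V_1\le L+4MN_R/(JL)$, whereas $A=L+1$. Nearly the whole cost of the communications signal disappears.

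## 5. Proof of Theorem 2

### 5.1 Proof of (a)

**Lemma 5.** *Let $\mathbf D$ have full spark, fix $p$, and restrict $[\mathbf q]_{(\cdot,p,\cdot)}$ to any $M'$ subcarriers. For $b\ge1$ and almost every choice of $bN_R$ points of $\mathbb T^2$, the map from these entries to the values of $\mathbf F_p$ at the points has rank $N_R\min(bJ,M')$.*

*Proof.* The minors are Laurent polynomials in the variables $e(\tau),e(\beta)$ of the points, so one example with nonzero complex values suffices. Take $N_R$ distinct DoAs, and with each take $e(\tau)=\vartheta,\dots,\vartheta^b$. The matrix is the Kronecker product of an invertible Vandermonde matrix with $[\mathbf d_{n,p}\vartheta^{an}]_{a\le b,\,n}$.

Split the first $\min(bJ,M')$ columns of the latter into consecutive groups of size $J$, the last possibly shorter. In block row $a$, keep rows that form an invertible square block with group $a$. Expand the resulting minor along the block rows. By the rearrangement inequality, only the consecutive grouping attains the highest power of $\vartheta$. Its coefficient is nonzero. ∎

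Suppose that (S1) is tight. By Lemma 1 and (2), for each $p$ and all $\ell,q\ge2$,

$$
\mathbf F_p(\bar{\mathbf r}_\ell)=\zeta_\ell\,\mathbf F_p(\bar{\mathbf r}_1),\qquad
\mathbf F_p(\bar{\mathbf c}_q)=\zeta'_q\,\mathbf F_p(\bar{\mathbf c}_1).\tag{4}
$$

Here $\zeta_\ell=\sigma_\ell\sigma_1^*e(p(\nu_1-\nu_\ell))$, and $\zeta_q'$ is defined likewise. These are at least $hN_R$ homogeneous vector equations in the $MN_R$ entries of $\mathbf q$ that belong to pulse $p$.

Regard the $\zeta$'s as free variables. When they are zero, Lemma 5 with $b=h$ shows that the system generically has full column rank. Some maximal minor is therefore a nonzero Laurent polynomial in the positions and the $\zeta$'s. Uniform phases make the $\zeta$'s independent and uniform given the positions, so this minor is nonzero for almost every scene. Applying this to every $p$ gives $\mathbf q=\mathbf 0$, which contradicts (2). ∎

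The same argument applies to the equations $\sigma_\ell^*\mathbf f_r(\mathbf r_\ell)=\sigma_1^*\mathbf f_r(\mathbf r_1)$, with $\mathbf T$ in place of $\mathbf D_p$ and $(p,m)$ in place of $m$. It gives the last entry of the table.

### 5.2 From an interpolant to a native Gram matrix

From now on the $N_i$ and $\Delta$ are sufficiently large, and $c,C$ do not depend on them. A polynomial has *degree $a$* if its frequencies satisfy $|k_i|\le aN_i$ for all $i$. Write $g\preceq g'$ if $g'-g=\mathbf w^H\mathbf R\mathbf w$ for some $\mathbf R\succeq0$ of native size. Then $\|\mathbf g\|^2\succeq0$ whenever the frequencies of $\mathbf g$ fit in a translate of $\Omega$.

We use two standard facts.

- **Multipliers.** If $\psi$ is Lipschitz with compact support, multiplying the coefficients by $\psi(k_i/N)$, for any $N>0$, increases the sup norm by a factor of at most $\|\hat\psi\|_{L^1}<\infty$.
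- **Bernstein's inequality.** For degree at most one, $\|N_i^{-1}\partial_i\mathbf g\|_\infty\le2\pi\|\mathbf g\|_\infty$. Consequently, $\|\mathbf g\|_\infty$ is at most twice its maximum over a fixed grid of $C|\Omega|$ points.

We treat two cases together. Either all three variables are *active* and a *node* is a point, or only $(\tau,\beta)$ are active and a node is a Doppler line. Let $\mathbf x$ denote the active variables, and let $\{\mathbf x_a\}$ be $\Delta$-separated nodes.

Fix a smooth even $\varphi:\mathbb R\to[0,1]$ that equals one on $[-1/20,1/20]$ and vanishes outside $[-1/10,1/10]$. Let $\omega_{\mathbf k}$ be the probability weights proportional to $\prod_i\varphi(k_i/N_i)$, taken over the active variables. Put $K(\mathbf x)=\sum\omega_{\mathbf k}e(\mathbf k\cdot\mathbf x)$. Define $\widetilde K$ in the same way from $\varphi(20\,\cdot)$.

By Poisson summation, these real kernels and their scaled derivatives of order at most two are bounded by $C(1+|\mathbf x|)^{-5}$. By separation, for every $\mathbf x$,

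$$
\sum_{a\text{ other than a nearest node}}(1+|\mathbf x-\mathbf x_a|)^{-5}\le C/\Delta.\tag{5}
$$

Thus $\mathbf K=[K(\mathbf x_a-\mathbf x_b)]$ is within $C/\Delta$ of $\mathbf I$ in the row-sum and spectral norms. Let $\mathcal I\mathbf g$ be the combination of the $K(\cdot-\mathbf x_a)$ that agrees with $\mathbf g$ on the nodes. For lines, it is formed separately for each $\nu$. Then $\|\mathcal I\mathbf g\|_\infty\le C\|\mathbf g\|_\infty$.

Let $\boldsymbol\Pi=\operatorname{diag}(\omega_{\mathbf k})$, and let $\mathbf P^\perp$ project onto the orthogonal complement of the vectors $\boldsymbol\Pi^{1/2}\mathbf w(\mathbf x_a)$. With $\boldsymbol\kappa=(K(\mathbf x-\mathbf x_a))_a$, put

$$
\eta(\mathbf x)=\|\mathbf P^\perp\boldsymbol\Pi^{1/2}\mathbf w(\mathbf x)\|^2=1-\boldsymbol\kappa^T\mathbf K^{-1}\boldsymbol\kappa=1-\|\boldsymbol\kappa\|^2+O(1/\Delta).\tag{6}
$$

**Lemma 6.** *The function $\eta$ is positive off the nodes. If a real polynomial $g$ of degree $3/5$ vanishes with its gradient on the nodes, then $\pm g\preceq C\|g\|_\infty\,\eta$.*

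*Proof.* *Step 1: factoring out the zeros.* Let $\psi_a$ be the combination of the $\widetilde K(\cdot-\mathbf x_b)$ with $\psi_a(\mathbf x_b)=\delta_{ab}$. It is real and bounded by $C$. Define

$$
\phi_a=\widetilde K(\cdot-\mathbf x_a)\psi_a,\qquad \chi=1-\sum_a\phi_a^2,\qquad [\boldsymbol\xi_a]_i=N_i\big(e([\mathbf x-\mathbf x_a]_i)-1\big).
$$

Stack $\chi$ and all $\phi_a\boldsymbol\xi_a$ into a vector $\mathbf a$. It has degree $1/50$, vanishes precisely on the nodes, and satisfies $\|\mathbf a\|_\infty\le C$ by (5).

Fix $a$. Replace the active coordinates in $g$ one at a time by those of $\mathbf x_a$, and divide each difference by the corresponding entry of $\boldsymbol\xi_a$. This gives $g=\sum_i[\boldsymbol\xi_a]_i\,g_i$. The $g_i$ have degree $3/5$, and Bernstein's inequality bounds them by $C\|g\|_\infty$. They vanish on node $a$ because $\nabla g$ does.

Repeat the division with the conjugate entries, and take the Hermitian part. We obtain $g=\boldsymbol\xi_a^H\mathbf B_a\boldsymbol\xi_a$ with $\|\mathbf B_a\|_\infty\le C\|g\|_\infty$. Since $1=\chi^2+(1+\chi)\sum_a\phi_a^2$,

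$$
g=\mathbf a^H\mathbf B\mathbf a,\qquad \mathbf B=\operatorname{blockdiag}\big(g,(1+\chi)\mathbf B_1,(1+\chi)\mathbf B_2,\dots\big).
$$

The matrix $\mathbf B$ is Hermitian, has degree $7/10$, and is bounded by $C\|g\|_\infty$.

*Step 2: comparison with $\|\mathbf a\|^2$.* Let $\mathcal F$ be the trivariate Fejér kernel with coefficients $\prod_i(1-|k_i|/n_i)_+$, where $n_i=\lceil4N_i/5\rceil$. On the spectrum of $\mathbf B$ we have $|k_i|/n_i\le7/8$. The multiplier bound therefore gives $\mathbf B=\widetilde{\mathbf B}*\mathcal F$, with $\widetilde{\mathbf B}$ Hermitian and $B:=\|\widetilde{\mathbf B}\|_\infty\le C\|g\|_\infty$. Hence

$$
B\|\mathbf a(\mathbf r)\|^2\pm g(\mathbf r)=\int_{\mathbb T^3}\mathcal F(\mathbf r-\mathbf r')\;\mathbf a(\mathbf r)^H\big(B\mathbf I\pm\widetilde{\mathbf B}(\mathbf r')\big)\mathbf a(\mathbf r)\,d\mathbf r'.
$$

Each integrand is the squared norm of a polynomial whose frequencies span at most $(4/5+1/25)N_i\le N_i-1$. So $\pm g\preceq B\|\mathbf a\|^2$.

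*Step 3: comparison with $\eta$.* Work in the active variables, and let $\mathcal K=\{\mathbf k:|k_i|\le N_i/50\}$. Write $e(\mathbf k\cdot\mathbf x)\mathbf a(\mathbf x)=\mathbf A_{\mathbf k}\mathbf w(\mathbf x)$, and put $\mathbf R=|\mathcal K|^{-1}\sum_{\mathbf k\in\mathcal K}\mathbf A_{\mathbf k}^H\mathbf A_{\mathbf k}$. Then $\mathbf w^H\mathbf R\mathbf w=\|\mathbf a\|^2$ and $\mathbf R\mathbf w(\mathbf x_a)=\mathbf 0$.

For any vector $\mathbf b$, the vectors $\mathbf A_{\mathbf k}\mathbf b$ are distinct Fourier coefficients of $(\mathbf w^H\mathbf b)\,\mathbf a$. Bessel's inequality gives $\|\mathbf R\|\le\|\mathbf a\|_\infty^2/|\mathcal K|$.

Moreover, $\mathbf R$ is supported on frequencies where $\omega_{\mathbf k}\ge c/|\mathcal K|$. Thus $\mathbf R=\boldsymbol\Pi^{1/2}\mathbf R'\boldsymbol\Pi^{1/2}$, where $0\preceq\mathbf R'\preceq C\mathbf I$ and $\mathbf R'$ annihilates every $\boldsymbol\Pi^{1/2}\mathbf w(\mathbf x_a)$. Hence $\mathbf R'\preceq C\mathbf P^\perp$, that is, $\|\mathbf a\|^2\preceq C\eta$. Both claims follow. ∎

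**Proposition 7.** *There is a numerical $\epsilon_0>0$ with the following property. Let $\mathbf f$ be a vector polynomial, of any dimension, with frequencies in $\Omega$. Suppose that $\|\mathbf f\|^2$ equals one and has zero gradient on the nodes. Let $\mathbf f_a$ be its restriction to node $a$, assumed to have degree $1/10$ if the node is a line. If*
$$\Big\|\mathbf f-\sum_a\mathbf f_aK(\cdot-\mathbf x_a)\Big\|_\infty\le\epsilon_0,$$
*then $1-\|\mathbf f\|^2\succeq\eta/2$.*

*Proof.* Put $\mathbf f_0=\mathcal I\mathbf f$, $\mathbf g=\mathbf f-\mathbf f_0$ and $\epsilon'=\epsilon_0+1/\Delta$. Then $\mathbf f_0$ has degree $1/10$, $\|\mathbf g\|_\infty\le C\epsilon'$, and $\|\mathbf f_0\|^2=\|\boldsymbol\kappa\|^2+O(1/\Delta)$.

Use Lipschitz multipliers to split $\mathbf g$ into eight pieces $\mathbf g_j'$. In each piece, every $k_i/N_i$ is confined to $[-1/2,1/10]$ or to $[-1/10,1/2]$. The polynomials $\mathbf g_j=\mathbf g_j'-\mathcal I\mathbf g_j'$ obey the same restrictions. They vanish on the nodes, are bounded by $C\epsilon'$, and sum to $\mathbf g$. Define

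$$
g=1-\|\mathbf f\|^2+\|\mathbf g\|^2-8\sum_j\|\mathbf g_j\|^2-\eta .
$$

This polynomial vanishes with its gradient on the nodes. Since $\|\mathbf f\|^2-\|\mathbf g\|^2=\|\mathbf f_0\|^2+2\operatorname{Re}\mathbf f_0^H\mathbf g$, it has degree $3/5$, and (6) gives $\|g\|_\infty\le C\epsilon'$. By Lemma 6,

$$
1-\|\mathbf f\|^2=\eta+g+\sum_{j<j'}\|\mathbf g_j-\mathbf g_{j'}\|^2\succeq(1-C\epsilon')\eta .
$$

Take $\epsilon_0$ and $1/\Delta$ small enough. ∎

### 5.3 Proof of (b) and (d)

**Interpolation conditions.** For (d), we prescribe

$$
\mathbf f_r(\mathbf r_\ell)=\sigma_\ell\mathbf u,\qquad \mathbf F_p(\bar{\mathbf c}_q)=\rho_qe(-p\nu_q')\mathbf v_p .
$$

For (b), let $\omega_p$ and $K_P(\nu)$ be the weights and kernel in the Doppler variable alone. We prescribe

$$
(\mathbf H_p,\mathbf F_p)(\bar{\mathbf r}_\ell)=\big(\omega_pe(-p\nu_\ell)\sigma_\ell\mathbf u,\ \mathbf 0\big),\qquad
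(\mathbf H_p,\mathbf F_p)(\bar{\mathbf c}_q)=\big(\mathbf 0,\ \rho_qe(-p\nu'_q)\mathbf v_p\big).
$$

In both cases, each prescribed function must also have zero gradient at the point concerned. Either set of conditions implies (2).

Define row blocks by

$$
\mathbf U(\mathbf r)\mathbf q=\frac{\mathbf f_r(\mathbf r)}{\sqrt{MPN_R}},\qquad
\mathbf V(\bar{\mathbf r})\mathbf q=\frac{\mathbf F(\bar{\mathbf r})}{\sqrt{MN_R}},\qquad
\mathbf W(\bar{\mathbf r})\mathbf q=\frac{(\mathbf H_p,\mathbf F_p)_p(\bar{\mathbf r})}{\sqrt{MN_R}} .
$$

The nodes carry the blocks $\mathbf U(\mathbf r_\ell),\mathbf V(\bar{\mathbf c}_q)$ in (d), and $\mathbf W(\bar{\mathbf r}_\ell),\mathbf W(\bar{\mathbf c}_q)$ in (b). Stack these blocks into a matrix $\mathbf E$, together with their products with $\operatorname{diag}(k_i/N_i)$ for each of their active variables. The conditions now read $\mathbf E\mathbf q=\mathbf b$. Independence of the phases and $\sum_p\omega_p^2\le C/P$ give

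$$
\mathbb E\,\mathbf b\mathbf b^H\preceq \frac{C}{JMPN_R}\mathbf I.\tag{7}
$$

Obtain $\mathbf S$ from $\mathbf E$ by multiplying each block on the right by the bounded matrix $\operatorname{diag}(\omega_{\mathbf k}\prod_iN_i)$, formed in that block's active variables. We take

$$
\mathbf q=\mathbf S^H\boldsymbol\Gamma^{-1}\mathbf b,\qquad \boldsymbol\Gamma=\mathbf E\mathbf S^H .
$$

**The mean system.** In $\bar{\boldsymbol\Gamma}=\mathbb E\boldsymbol\Gamma$, the blocks between $\mathbf U$ and $\mathbf V$ vanish. The other blocks are scaled derivatives of $K$ times an identity matrix. At a single node they form a diagonal matrix with entries in $[c,1]$. Between different nodes, their row sums are at most $C/\Delta$ by (5).

Thus $\|\bar{\boldsymbol\Gamma}^{-1}\|\le C$. For each family of nodes, the mean system produces scalar cardinal polynomials $\lambda_a$ of degree $1/10$ with

$$
\lambda_a(\mathbf x_b)=\delta_{ab},\qquad\nabla\lambda_a(\mathbf x_b)=\mathbf 0,\qquad
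\sum_a|\lambda_a(\mathbf x)-K(\mathbf x-\mathbf x_a)|\le C/\Delta.\tag{8}
$$

Let $\bar{\mathbf f}_r$ and $\bar{\mathbf F}$ be the polynomials obtained by interpolating the prescribed values with the $\lambda_a$.

**Concentration.** Let $\mathbf Z$ be $\mathbf U(\mathbf r)$ or $\mathbf V(\bar{\mathbf r})$, with $\mathbf r$ in the Bernstein grid. Stack $\mathbf E,\mathbf S,\mathbf Z$ into $\mathbf Y$, and let $\mathbf Y_n$ consist of its columns on subcarrier $n$. The $\mathbf Y_n$ are independent.

We use the large sieve inequality in any subset of the variables: if each cell contains at most $s$ points, then
$$\big\|[e(\mathbf k\cdot\mathbf x_a)]\big\|^2\le Cs\prod_iN_i.$$
It follows by majorizing the frequency box with a smooth bump and bounding the row sums of the resulting Gram matrix.

The matrix $\mathbf Y$ has a bounded number of groups of rows. On subcarrier $n$, each group is, up to normalization and bounded diagonal factors, a Kronecker product of such an exponential matrix with a vector of squared norm at most $2\mu J$. For $\mathbf V$ and $\mathbf W$, it is a direct sum of such products over $p$. Applying the large sieve first without the delay variable and then with it gives

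$$
\|\mathbf Y_n\|^2\le C\mu Js/M,\qquad\|\mathbb E\,\mathbf Y\mathbf Y^H\|\le C .
$$

For $0<\epsilon<1$, the matrix Bernstein inequality [19] now gives

$$
\mathbb P\{\|\mathbf Y\mathbf Y^H-\mathbb E\,\mathbf Y\mathbf Y^H\|>\epsilon\}\le C|\Omega|^2\exp\!\Big(-\frac{c\epsilon^2M}{\mu Js}\Big).
$$

Take $\epsilon=c_0/\Lambda$, with $c_0$ small and then $C_0$ large. With probability at least $1-\delta/2$, the matrix $\boldsymbol\Gamma$ is invertible and, for every $\mathbf Z$,

$$
\boldsymbol\Psi:=\mathbf Z\mathbf S^H\boldsymbol\Gamma^{-1}-\mathbb E[\mathbf Z\mathbf S^H]\,\bar{\boldsymbol\Gamma}^{-1}\quad\text{satisfies}\quad\|\boldsymbol\Psi\|\le C\epsilon .
$$

Condition on such subspaces. At a grid point, $\mathbf f_r-\bar{\mathbf f}_r$ equals $\sqrt{MPN_R}\,\boldsymbol\Psi\mathbf b$, where $\boldsymbol\Psi$ has $J$ rows. Likewise, $\mathbf F-\bar{\mathbf F}$ equals $\sqrt{MN_R}\,\boldsymbol\Psi\mathbf b$, where $\boldsymbol\Psi$ has $PJ$ rows. By (7), both errors have $L^2$ norm at most $C\epsilon$.

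For a linear function of independent uniform phases, or of a uniform unit vector, the $L^t$ norm is at most $C\sqrt t$ times the $L^2$ norm when $t\ge2$ (the Kahane–Khintchine inequalities [20]). Apply this first to the phases and then to $\mathbf u,\mathbf v$. Both errors have $L^t$ norm at most $Ct\epsilon$. Markov's inequality with $t=C\Lambda$ and a union bound over the grid give

$$
\|\mathbf f_r-\bar{\mathbf f}_r\|_\infty+\|\mathbf F-\bar{\mathbf F}\|_\infty\le Cc_0\le\epsilon_0/2,\tag{9}
$$

with total failure probability at most $\delta$.

**Conclusion of (d).** By (8) and (9), Proposition 7 applies to $\mathbf f_r$ with point nodes and to $\mathbf F$ with line nodes. Thus $1-\|\mathbf f_r\|^2=\mathbf w^H\mathbf R_r\mathbf w$ with $\mathbf R_r\succeq0$. Take $\mathbf Q_r=\widehat{\mathbf Q}_r^H\widehat{\mathbf Q}_r+\mathbf R_r$, and construct $\mathbf Q_c$ likewise. The strict inequalities hold because $\eta>0$ off the nodes.

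**Conclusion of (b).** On the line through $\mathbf r_\ell$ we have $\mathbf f_r=\sigma_\ell\mathbf uK_P(\nu-\nu_\ell)$ and $\mathbf F=\mathbf 0$. On the line through $\mathbf c_q$ we have $\mathbf f_r=\mathbf 0$ and $\|\mathbf F\|=1$. To obtain unit norm along every line, add the component

$$
\mathbf f_e(\mathbf r)=\sum_\ell\mathbf s(\nu-\nu_\ell)\lambda_\ell(\bar{\mathbf r}),\qquad
\mathbf s(\nu)=\Big(\sqrt{\omega_p}\,\big(e(p\nu)-K_P(\nu)\big)\Big)_p .
$$

Since $\|\mathbf s\|^2=1-K_P^2$, the polynomial $(\mathbf f_r,\mathbf F,\mathbf f_e)$ has unit norm and zero $(\tau,\beta)$-gradient on all $L+Q$ lines. By (8) and (9), Proposition 7 applies and gives

$$
1-\|\mathbf f_r\|^2-\|\mathbf f_c\|^2\succeq\|\mathbf f_e\|^2+\eta/2\succeq0 .
$$

Write the left side as $\mathbf w^H\mathbf R\mathbf w$ with $\mathbf R\succeq0$. Then

$$
\mathbf Q=\widehat{\mathbf Q}_r^H\widehat{\mathbf Q}_r+\widehat{\mathbf Q}_c^H\widehat{\mathbf Q}_c+\mathbf R\tag{10}
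$$

is feasible for (S1). Off the lines, strictness follows from $\eta>0$. On them, it follows from the values above and from $|K_P(\nu)|<1$ for $\nu\ne0$. ∎

### 5.4 Proof of (c)

We now satisfy (4) in every pulse using only a few spare dimensions, and let the pulses share the radar conditions. All parameters except $P$ are fixed, and $O(\cdot)$ may depend on them.

**The spare dimensions.** Let $\mathbf N_p$ be the orthogonal projector onto the vectors $[\mathbf q]_{(\cdot,p,\cdot)}$ for which $\mathbf F_p(\bar{\mathbf r}_\ell)=\mathbf 0$ for all $\ell$. These projectors are independent and identically distributed, and independent of $\mathbf T$. We claim that $\bar{\mathbf N}=\mathbb E\mathbf N_p$ is invertible for almost every $\mathcal R$.

Since $(h-1)J\le M-1$, Lemma 5 and Fubini's theorem show that, almost surely, the $JL$ equations stay independent when any one subcarrier is deleted. Any values on that subcarrier therefore extend to a solution. Hence the subcarrier blocks on the diagonal of $\mathbf N_p$ are positive definite. Changing the sign of $\mathbf d_{n,p}$ conjugates $\mathbf N_p$ by the sign change on subcarrier $n$. By symmetry, the off-diagonal blocks have mean zero. This proves the claim.

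**Interpolation.** Use the construction for (d), with $\mathbf S^H$ replaced by $\operatorname{blockdiag}(\mathbf N_p\bar{\mathbf N}^{-1})_p\,\mathbf S^H$. Then $\mathbf F(\bar{\mathbf r}_\ell)=\mathbf 0$ automatically. The polynomial $\mathbf f_r$ is a combination of $4L$ kernels with values in $\mathbb C^{J\times J}$.

Given $\mathbf T$, each kernel is a sum of $P$ independent terms of size $O(1/P)$. By Hoeffding's inequality on the Bernstein grid, the kernels and their scaled first derivatives differ from their conditional means by $o(1)$, uniformly and in probability.

Each conditional mean is a product of scalar kernels in $\nu-\nu_\ell$ and $\beta-\beta_\ell$ with one of

$$
\sum_n\omega_n(n/M)^i\,e(n(\tau-\tau_\ell))\,\mathbf t_n\mathbf t_n^H,\qquad i=0,1,2 .
$$

Fix a small numerical $\epsilon$. By the matrix Bernstein inequality on a delay grid, these three polynomials are uniformly within $\epsilon$ of their expectations with probability at least $1-\delta$. This uses only the assumed bound on $M$.

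For almost every $\mathcal R$ the Dopplers are distinct, so they are $\Delta$-separated for large $P$. The moduli of the Doppler factors then sum over $\ell$ to at most $C$. The deviations of all $4L$ kernels from the mean system therefore sum, in norm, to at most $C\epsilon+o(1)$ at every point. The same holds for their scaled first derivatives.

A Neumann series in the block row-sum norm shows that the interpolation problem is solvable with bounded kernel coefficients. It also gives $\|\mathbf f_r-\bar{\mathbf f}_r\|_\infty\le C\epsilon+o(1)$.

**Conclusion.** The entries of $\mathbf q$ are $O(1/P)$, so $\|\mathbf F\|_\infty=O(P^{-1/2})$. Also, $\|\mathbf F\|^2$ vanishes with its gradient at every target. Proposition 7 therefore applies to $(\mathbf f_r,\mathbf F)$ with point nodes. It gives $1-\|\mathbf f_r\|^2-\|\mathbf f_c\|^2\succeq\eta/2$, and (10) completes the proof. ∎

## 6. Numerical Examples

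The following values are evaluated from the theorems; no solver was run.

**Small arrays.** The first experiment of [1] has $M=13$, $P=9$, $N_R=5$, $J=3$ and $L+Q=6$. Theorem 2(a) takes effect at $L+Q=27$, so that experiment could not reveal the limit.

**Long observations.** For $M=P=256$, $N_R=16$ and $J=8$, there are $2^{20}$ samples. Nevertheless, (S1) is almost never tight with $514$ scatterers. The corresponding obstruction for SoMAN begins only beyond $131{,}072$ targets.

**Two common scatterers.** With radar amplitudes $(1,1)$ and communications amplitudes $(1,-1)$ at the same two positions, $A=4$ and $V_1\le2\sqrt2$. In this case the proof of Theorem 4(a) is the vector calculation behind Tsirelson's bound [21].

## 7. Summary and Discussion

A shared Gram matrix makes each radar target consume $J$ dimensions in every pulse, even when no communications signal is present. This limits the SDP to about $MN_R/J$ scatterers. A second Gram matrix restores the factor $P$, up to logarithms, without enlarging either matrix inequality.

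The loss grows in the multi-emitter program of [1], where $I_r$ radars and $I_c\ge1$ communications sources all share one Gram matrix. Every dual polynomial is then a contraction of the same $\mathbf z$. Stack the communications vectors $\mathbf d_{n,p}$ into vectors of length $I_cJ\le M$, and assume full spark. The proof in Section 5.1 applies unchanged. With $S$ scatterers in total, tightness almost always fails once

$$
S-I_r-I_c\ge N_R\big\lceil M/(I_cJ)\big\rceil .
$$

If each source has $Q\ge2$ paths, tightness therefore requires $MN_R>I_c^2J(Q-1)/2$. This is quadratic in the number of sources, whereas the number of unknowns is linear.

Some points remain open. For $Q\ge1$, our bounds match only up to a factor of order $\mu\Lambda^3$. Between the thresholds of Theorems 2(a) and 3, we prove loss of tightness but not failure of localization. Our results also do not exclude approximate localization from local maxima of height below one.
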